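# Non-Expansive Fragments of Łukasiewicz Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-expansive propositional base arises from the Łukasiewicz base with rational constants by allowing only constants to be added or subtracted. This restriction ensures that modal formulas are non-expansive for behavioural distance. We ask whether it loses anything else: is every Łukasiewicz modal formula that happens to be non-expansive equivalent to a formula over the non-expansive base? Known density theorems provide only approximations. We prove that the answer is positive, without increase in modal depth, for fuzzy $\mathcal{ALC}$ with one role and for the expectation modality *probably*. For the Sugeno modality *generally*, it is negative already at modal depth one. It remains negative after adding all non-expansive truth functions as connectives, together with all non-expansive Łukasiewicz-definable operators of any fixed arity. We nevertheless characterize the non-expansive Łukasiewicz formulas of *generally*: they are those for which the unit interval splits into finitely many bands, such that the truncation of the formula to each band is expressible over the non-expansive base. Finally, we show that translations, where they exist, cannot always be of polynomial tree size.

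## 1 Introduction

Quantitative modal logics are determined by their modalities and by a propositional base. The Łukasiewicz base includes truncated addition, and can therefore amplify small differences between states. Characteristic logics for behavioural distances [3, 10, 20] avoid this effect by using the *non-expansive base*, which consists of minimum, negation and constant shifts. Gebhart, Schröder and Wild [8] have shown that this choice also pays off algorithmically. They obtain PSpace upper bounds for several logics, including fuzzy $\mathcal{ALC}$ and the probabilistic logic of *generally*.

The term *non-expansive* thus has two meanings: a syntactic restriction, and the semantic property that the restriction is designed to guarantee. Łukasiewicz formulas can have the property without obeying the restriction, because their expansive parts may cancel. We ask whether the two meanings agree up to logical equivalence. This is a preservation problem in the style of Lyndon's theorem on monotone and positive formulas [12].

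We refer to formulas over the non-expansive base as *shift formulas*, and reserve *non-expansive* for the semantic property. Throughout, atoms take values in $[0,1]$, and the Łukasiewicz base includes rational constants. The answer turns out to depend on the modality.

1. For *probably* and for the diamond of fuzzy $\mathcal{ALC}$, every non-expansive Łukasiewicz formula is equivalent to a shift formula of no greater modal depth (Theorems 3.1 and 5.2).
2. For *generally*, a Łukasiewicz formula is non-expansive iff its truncations to finitely many consecutive bands covering $[0,1]$ are equivalent to shift formulas (Theorem 6.3). In particular, every threshold statement about such a formula is expressible over the non-expansive base.
3. The bands cannot always be reassembled (Theorem 7.2). This failure persists under all non-expansive connectives, and under all non-expansive Łukasiewicz-definable operators of any fixed arity.

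So *generally*, which was proposed as a computationally more convenient alternative to *probably* [16], lacks an expressive completeness property that *probably* has, and no choice of non-expansive connectives restores it.

**Related Work.** The closest earlier results are density theorems. They state that shift formulas uniformly approximate every property that is non-expansive for a finite-depth behavioural distance. See [19, Theorem 5.3] for fuzzy relations, [18] for *probably*, and [10, 20] for coalgebraic versions, which apply to *generally* by [17]. The van Benthem theorems of [18, 19] also conclude with approximation. They start from first-order formulas over the non-expansive base, which we do not consider. We know of no earlier exact preservation theorem, or counterexample, for the Łukasiewicz base.

Non-expansive fuzzy $\mathcal{ALC}$ [7] has recently been shown to have uniform interpolation [9], by a proof that, like ours, passes from thresholds to formulas. Our counterexample builds on the inequality $p\land\neg p\le q\lor\neg q$, the standard obstruction to interpolation in Zadeh logic (see [9]). We use the theorems of McNaughton [13] and Ovchinnikov [14] on piecewise affine functions. Lemma 6.2 is a tree version of Strassen's coupling theorem [21] combined with the duality of [17].

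**Organization.** Section 2 fixes the logics, and Section 3 treats *probably*. Section 4 develops tools shared by the other two modalities. We apply them to fuzzy $\mathcal{ALC}$ in Section 5 and to *generally* in Sections 6 and 7. Section 8 concerns succinctness. Proofs that are omitted or sketched appear in full in the appendix.

## 2 Quantitative Modal Logics over Two Bases

**Syntax.** Fix a finite set of atoms and one modality $\heartsuit\in\{\Diamond,\mathbf E,\mathbf G\}$. *Łukasiewicz formulas* are given by
$$\phi,\psi::=p\mid c\mid\neg\phi\mid\phi\land\psi\mid\phi\ominus\psi\mid\heartsuit\phi\qquad(c\in[0,1]\cap\mathbb Q).$$
We define $\lor$ by duality and put $\phi\oplus\psi=\neg(\neg\phi\ominus\psi)$. In a *shift formula*, the right argument of every $\ominus$ is a constant. The *depth* of a formula is its nesting depth of $\heartsuit$.

**Semantics.** A model assigns to each state $x$ a value in $[0,1]$ for every atom, and a weight $w_x(y)\in[0,1]$ for every state $y$. For $\mathbf E$ (*probably*) and $\mathbf G$ (*generally*), $w_x$ must be a discrete probability distribution. The connectives $\neg,\land,\ominus$ denote $1-r$, $\min(r,r')$ and $\max(0,r-r')$, and
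$$\Diamond\phi(x)=\sup_y\min(w_x(y),\phi(y)),\qquad \mathbf E\phi(x)=\sum_y w_x(y)\phi(y),$$
$$\mathbf G\phi(x)=\sup_{r\in[0,1]}\min\bigl(r,\,w_x\{y\mid\phi(y)\ge r\}\bigr).$$
Formulas are *equivalent* if they agree at all states of all models.

Write $\langle r\rangle=\min(1,\max(0,r))$. For a shift formula $\psi$ and $c\in\mathbb Q$, both $\langle c+\psi\rangle$ and $\langle c-\psi\rangle$ are expressible as shift formulas. For rationals $0\le a<b\le1$, the *band* $\phi|_a^b$ is the formula $(\phi\lor a)\land b$.

**Non-expansiveness.** Put $d(x,y)=\sup_\psi|\psi(x)-\psi(y)|$, where $\psi$ ranges over shift formulas. On finite models, this is the respective behavioural distance: of Hausdorff type for $\Diamond$ [19], of Kantorovich type for $\mathbf E$ [3], and of Lévy-Prokhorov type for $\mathbf G$ [4, 5, 6, 17]. Our proofs use only the definition of $d$.

**Definition 2.1.** A Łukasiewicz formula $\Phi$ is *non-expansive* if $|\Phi(x)-\Phi(y)|\le d(x,y)$ for all states $x,y$ of finite models.

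**Example 2.2.** The formula $p\ominus q$ is not non-expansive. The formula $\mathbf Ep\ominus\mathbf E(p\ominus q)$ is non-expansive, being equivalent to $\mathbf E(p\land q)$.

**Trees.** A *tree of height $0$* is a valuation of the atoms. A *tree of height $k+1$* is a valuation together with a finite family of *children* $(w_i,x_i)$, where $w_i\in[0,1]$ and $x_i$ is a tree of height $k$. For $\mathbf E$ and $\mathbf G$, we require $\sum_i w_i=1$. We view trees as finite pointed models by giving each node of height $0$ a loop of weight $1$; these loops do not count as edges. Every state of a finite model unravels into a tree of height $k$ that agrees with it on formulas of depth at most $k$.

We write $x\simeq y$ if the trees $x,y$ have the same height and agree on all Łukasiewicz formulas. Replacing a child by a $\simeq$-equivalent one preserves $\simeq$. For $\mathbf E$ and $\mathbf G$, so does splitting a child into copies that share its weight, merging such copies, or adding a child of weight $0$.

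**Lemma 2.3.** *Łukasiewicz formulas of depth at most $k$ that agree on all trees of height $k$ are equivalent.*

**Piecewise affine functions.** Let $f$ be a continuous piecewise affine function on a convex polytope $P$. A *piece* of $f$ is an affine function on $P$ that agrees with $f$ on a non-empty relatively open subset of $P$. We use two classical facts.

- The function $f$ is a *lattice combination*, i.e. a finite maximum of finite minima, of its pieces [14].
- For integers $b_0,\dots,b_n$, the function $\langle b_0+\sum_j b_jr_j\rangle$ on $[0,1]^n$ is definable by Łukasiewicz connectives [13]. With rational constants, we can allow $b_0\in\mathbb Q$, by treating its fractional part as a further argument.

## 3 The Logic of 'Probably'

For expectation, each affine piece of a non-expansive formula is itself non-expansive. This permits an induction on depth.

**Theorem 3.1.** *For $\heartsuit=\mathbf E$, every non-expansive Łukasiewicz formula is equivalent to a shift formula of no greater depth.*

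*Proof.* Let $\Phi$ be non-expansive of depth $k$. Write
$$\Phi=f(p_1,\dots,p_m,\mathbf E\phi_1,\dots,\mathbf E\phi_n),$$
where $f$ is propositional and the $\phi_j$ have depth less than $k$ (so $n=0$ if $k=0$). Let $C$ be the convex hull of the vectors $\vec\phi(z)=(\phi_j(z))_j$, for states $z$ of finite models. The argument vectors of $f$ realized in finite models form exactly the set $P=[0,1]^m\times C$.

By induction on depth, this description shows that the value vectors of any finite tuple of formulas form a finite union of rational polytopes. So $C$ is a rational polytope.

Let $\ell(p,e)=a\cdot p+b\cdot e+c$ be a piece of $f$ on $P$. We can take $a,b$ integral and $c$ rational. Since $f$ is a lattice combination of the functions $\langle\ell\rangle$, it suffices by Lemma 2.3 to express each $\langle\ell\rangle$, over finite models, by a shift formula of depth at most $k$.

Put $\chi=\sum_jb_j\phi_j$. Choose $(p,e)$ in the relative interior of $P$ such that $f=\ell$ near $(p,e)$. Let $z,z'$ be states of finite models, and let $r\ge d(z,z')$. For small $\lambda>0$, we have $e=\lambda\vec\phi(z)+(1-\lambda)e'$ with $e'\in C$. Let $\nu$ be a finitely supported distribution under which $\vec\phi$ has mean $e'$. Form two fresh states:

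- $x$ has valuation $p$ and successor distribution $\lambda\delta_z+(1-\lambda)\nu$;
- $y$ has valuation $p+\lambda r\operatorname{sgn}(a)$ and successor distribution $\lambda\delta_{z'}+(1-\lambda)\nu$.

Atoms differ by at most $\lambda r$ between $x$ and $y$, and so does $\mathbf E\psi$ for every shift formula $\psi$. Hence $d(x,y)\le\lambda r$. For small $\lambda$, the value of $\Phi$ at both states is given by $\ell$. Non-expansiveness therefore yields
$$r\|a\|_1+\chi(z')-\chi(z)\le r.$$
Taking $z=z'$ and $r=1$ gives $\|a\|_1\le1$.

If $\|a\|_1=1$, then $\chi$ is constant. So $\ell=c'\pm p_i$ on $P$ for some $i$ and some rational $c'$, and we are done. If $a=0$ and $n=0$, then $\ell$ is constant.

In the remaining case, $a=0$ and $|\chi(z)-\chi(z')|\le d(z,z')\le1$ for all $z,z'$. The minimum $c_0$ of $\chi$ is rational, and $\chi-c_0$ takes values in $[0,1]$. Thus $\langle\chi-c_0\rangle$ is a non-expansive Łukasiewicz formula of depth less than $k$. By induction, it is equivalent to a shift formula $\psi$ of depth less than $k$. Then $\langle c+c_0+\mathbf E\psi\rangle$ expresses $\langle\ell\rangle$. ∎

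## 4 Elementary Functions and Threshold Types

In this section, $\heartsuit\in\{\Diamond,\mathbf G\}$. At a node of height $0$, we have $\heartsuit\phi=\phi$. At a node with children $(w_i,x_i)$, writing $w(A)=\sum_{i\in A}w_i$, we have
$$\Diamond\phi=\max_i\min(w_i,\phi(x_i)),\qquad \mathbf G\phi=\max_{A\ne\emptyset}\min\Bigl(w(A),\min_{i\in A}\phi(x_i)\Bigr).\tag{1}$$
In particular, for $s\in[0,1]$, we have $\mathbf G\phi>s$ iff $w\{i\mid\phi(x_i)>s\}>s$, as observed in [8].

The *shape* of a tree is what remains after forgetting valuations and weights. The trees of shape $T$ form a polytope $P_T$, a product of intervals and, for $\mathbf G$, simplices. Fix a *grid* $Z=\frac1N\mathbb Z$, where $N$ is a positive integer. A *$Z$-formula* is a formula whose constants lie in $Z$.

**Definition 4.1.** The *elementary functions* on $P_T$ are the following, for $c\in Z$:

- the constant $c$;
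- $c\pm r$, where $r$ is the value of an atom at a node;
- for $\Diamond$: $c\pm w$, where $w$ is the weight of an edge;
- for $\mathbf G$: $c+w(A)$, where $A$ is a set of edges leaving a single node.

For $x,y\in P_T$, let $\|x-y\|$ be the maximum of $|\ell(x)-\ell(y)|$ over all elementary $\ell$.

**Lemma 4.2.** *We have $d(x,y)\le\|x-y\|$ for $x,y\in P_T$. On each $P_T$, every non-expansive $Z$-formula, of any depth, is a lattice combination of elementary functions.*

*Proof.* The first claim follows from (1) by induction on shift formulas, simultaneously at all nodes.

Again by (1), a $Z$-formula is continuous and piecewise affine on $P_T$, with integer coefficients and constant terms in $Z$. A piece $\ell$ is thus a constant in $Z$ plus one integer linear form for each factor of $P_T$. Define the *slope* of such a form as the absolute value of its coefficient if the factor is an interval, and as its largest minus its smallest coefficient if the factor is a simplex.

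Start from a relative interior point of $P_T$ near which the formula equals $\ell$. Move by a small $\varepsilon$ in all factors at once, each time in the direction that increases $\ell$. In a simplex, this means transferring mass $\varepsilon$ from an edge with smallest coefficient to one with largest coefficient. The move has norm at most $\varepsilon$, and increases $\ell$ by $\varepsilon$ times the sum of the slopes. By non-expansiveness, this sum is at most $1$. Slopes are integers, so at most one of them is non-zero, and that one equals $1$.

On a simplex, a form of slope $0$ is an integer, and a form of slope $1$ is an integer plus some $w(A)$. Hence $\ell$ is elementary. ∎

Write $x\to_{s,t}y$ if $x,y$ have the same shape and $\ell(x)>s$ implies $\ell(y)>t$ for every elementary $\ell$. By Lemma 4.2, every non-expansive $Z$-formula $\Phi$ satisfies
$$x\to_{s,t}y\ \text{ and }\ \Phi(x)>s\quad\Longrightarrow\quad\Phi(y)>t.\tag{2}$$

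Lemma 4.2 gives a different expression on each shape. We pass to a single formula by means of types.

**Lemma 4.3.** *The set $F_k$ of shift $Z$-formulas of depth at most $k$, taken up to equivalence, is finite.*

For a tree $x$ of height $k$ and $s\in(0,1)$, the *type* of $x$ at threshold $s$ is
$$\operatorname{tp}^s(x)=\{\psi\in F_k\mid\psi(x)>s\}.$$
The pair $(x,s)$ is *generic* if $2s\notin Z$ and no elementary function takes the value $s$ at $x$. For given $x$, this excludes only finitely many $s$.

**Lemma 4.4.** *Let $\Phi$ have depth at most $k$, and let $0\le a<b\le1$ be rational. Suppose that for all generic pairs $(x,s),(y,t)$ of height $k$ with $s,t\in(a,b)$,*
$$\operatorname{tp}^s(x)\subseteq\operatorname{tp}^t(y)\ \text{ and }\ \Phi(x)>s\quad\Longrightarrow\quad\Phi(y)>t.$$
*Then $\Phi|_a^b$ is equivalent to a shift formula of depth at most $k$.*

*Proof.* Let $\psi$ be the disjunction of the formulas $\bigwedge\operatorname{tp}^s(x)$, over all generic $(x,s)$ of height $k$ with $s\in(a,b)$ and $\Phi(x)>s$. This disjunction is finite by Lemma 4.3. For generic $(y,t)$ with $t\in(a,b)$, the hypothesis gives $\psi(y)>t$ iff $\Phi(y)>t$. So $\psi|_a^b$ and $\Phi|_a^b$ agree on trees of height $k$, and Lemma 2.3 applies. ∎

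## 5 Fuzzy $\mathcal{ALC}$

Let $\heartsuit=\Diamond$. A successor can now be duplicated without giving up any of its weight. This lets us align two trees even when they are inspected at different thresholds.

**Lemma 5.1.** *Let $0<t\le s<1$, and let $x,y$ be trees of the same height with $\operatorname{tp}^s(x)\subseteq\operatorname{tp}^t(y)$. Then $\tilde x\to_{s,t}\tilde y$ for some $\tilde x\simeq x$ and $\tilde y\simeq y$.*

*Proof (sketch).* Formulas $\langle c+\Diamond\langle\chi-c\rangle\rangle$ supply a partner in $y$ for every sufficiently heavy child of $x$. Their duals supply partners in the other direction. Light children are paired with copies of weight $0$. The resulting pairs index the children of both $\tilde x$ and $\tilde y$. ∎

**Theorem 5.2.** *For $\heartsuit=\Diamond$, every non-expansive Łukasiewicz formula is equivalent to a shift formula of no greater depth.*

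*Proof.* Let $\Phi$ be a non-expansive $Z$-formula. We verify the hypothesis of Lemma 4.4 for $(a,b)=(0,1)$ and the finer grid $\frac12Z$. An inclusion of types for $\frac12Z$ implies the corresponding inclusion for $Z$. If $s<t$, it also implies that $[s,t]$ contains no point of $\frac12Z$, since these points are available as constants and $s,t$ are generic. From here on, we work with $Z$.

If $t\le s$, we are done by Lemma 5.1 and (2).

Suppose that $s<t$. The maps $r\mapsto c\pm r$ with $c\in Z$ act simply transitively on the components of $\mathbb R\setminus\frac12Z$, and $s,t$ lie in the same component. So there is an increasing bijection $h$ of $\mathbb R$ that fixes $\frac12Z$, commutes with these maps, and sends $s$ to $t$.

Let $x'$ arise from $x$ by applying $h$ to all atom values and weights. Then $\ell(x')=h(\ell(x))$ for all elementary $\ell$, so $x\to_{s,t}x'\to_{t,s}x$. By (2), $\Phi(x')>t$ and $\operatorname{tp}^t(x')=\operatorname{tp}^s(x)$. The first case now applies to $(x',t)$ and $(y,t)$. ∎

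## 6 The Logic of 'Generally'

Let $\heartsuit=\mathbf G$. Probability mass cannot be duplicated, so we need a different argument. We first work at a single threshold.

Let $\sqsubseteq_t$ be the least preorder on trees that contains $\simeq$ and $\to_{t,t}$. By (2), it preserves the property $\Phi>t$ for every non-expansive $Z$-formula $\Phi$. Replacing a child by a $\sqsubseteq_t$-larger one yields a $\sqsubseteq_t$-larger tree, since this holds for both generating relations.

**Lemma 6.1.** *If $(x,t)$ and $(y,t)$ are generic pairs of the same height and $\operatorname{tp}^t(x)\subseteq\operatorname{tp}^t(y)$, then $x\sqsubseteq_ty$.*

*Proof.* We use induction on the height. The formulas $\langle c\pm p\rangle$ show that replacing the root valuation of $x$ by that of $y$ is a $\to_{t,t}$-step, whatever the children are. This settles height $0$.

At positive height, choose representatives $z_1,\dots,z_r$ of the types of the children of $x$ and $y$, among these children. By induction, children of equal type are related by $\sqsubseteq_t$ in both directions. After replacing children by their representatives and merging, we may thus assume that the children of $x$ and $y$ are given by distributions $\mu$ and $\nu$ on $z_1,\dots,z_r$. It remains to show $\mu\sqsubseteq_t\nu$, where we suppress a fixed root valuation.

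A *wall* is a hyperplane $\{\kappa\mid c+\kappa(A)=t\}$ in the simplex of distributions, where $c\in Z$ and $\emptyset\ne A\subsetneq\{1,\dots,r\}$. By genericity, $\mu$ and $\nu$ lie on no wall. Each wall determines the pair $(A,c)$: a second description $(A',c')$ would have $A'$ complementary to $A$, and this would give $2t=1+c+c'\in Z$.

Call $A$ *upward closed* if $i\in A$ and $\operatorname{tp}^t(z_i)\subseteq\operatorname{tp}^t(z_j)$ imply $j\in A$. We claim:
$$\text{if }\ c+\mu(A)>t>c+\nu(A),\ \text{ then $A$ is not upward closed.}\tag{3}$$
Indeed, the premise implies $0<t-c<1$. If $A$ were upward closed, then $\chi=\bigvee_{i\in A}\bigwedge\operatorname{tp}^t(z_i)$ would exceed $t$ at $z_j$ exactly for $j\in A$. The formula $\langle c+\mathbf G\langle\chi-c\rangle\rangle$ would then belong to $\operatorname{tp}^t(x)$ but not to $\operatorname{tp}^t(y)$.

A move that meets no wall is a $\to_{t,t}$-step in both directions. So we may perturb $\mu$ and $\nu$ such that they have full support and the segment from $\mu$ to $\nu$ meets only one wall at a time. Consider a crossing of the wall $(A,c)$ at a point $\kappa$. If $c+\kappa(A)$ increases along the segment, then the crossing is a $\to_{t,t}$-step.

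If it decreases, then (3) yields $i\in A$ and $j\notin A$ with $\operatorname{tp}^t(z_i)\subseteq\operatorname{tp}^t(z_j)$. By induction, $z_i\sqsubseteq_tz_j$. For small $\eta>0$, the distributions $\kappa^\pm=\kappa\pm\eta(\delta_i-\delta_j)$ lie in the cells before and after the crossing, respectively. In $\kappa^+$, split off a copy of $z_i$ of weight $2\eta$, replace this copy by $z_j$, and merge. This shows $\kappa^+\sqsubseteq_t\kappa^-$.

Thus every crossing is a $\sqsubseteq_t$-step, and $\mu\sqsubseteq_t\nu$. ∎

For the converse direction of the characterization, we need to join trees by short segments. Let $d_k$ be defined like $d$, using only shift formulas of depth at most $k$.

**Lemma 6.2.** *If $x,y$ are trees of height $k$ and $d_k(x,y)<\varepsilon$, then there are $\tilde x\simeq x$ and $\tilde y\simeq y$ of a common shape such that $\|\tilde x-\tilde y\|\le\varepsilon$.*

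**Theorem 6.3.** *For $\heartsuit=\mathbf G$, a Łukasiewicz formula $\Phi$ is non-expansive iff there are rationals $0=a_0<\dots<a_m=1$ such that every band $\Phi|_{a_{i-1}}^{a_i}$ is equivalent to a shift formula. These shift formulas can be chosen of no greater depth than $\Phi$.*

*Proof.* Let $\Phi$ be a $Z$-formula of depth $k$.

*Only if.* Put $B=2^{|F_k|}$. For every generic $(x,s)$ of height $k$, there is a generic $(\hat x,s)$ such that $x\sqsubseteq_s\hat x\sqsubseteq_sx$ and every node of $\hat x$ has at most $B$ children. To obtain it, work upwards from the leaves. At each node, use Lemma 6.1 to replace all children of the same type by one of them, and merge the copies.

Only finitely many shapes $T$ of height $k$ have branching at most $B$. For each of them, partition $P_T\times(0,1)$ according to the signs of the functions $(x,s)\mapsto\ell(x)-s$, for elementary $\ell$. Only finitely many of these signs vary. So there are finitely many parts, each defined by a finite system of rational linear constraints. Each part projects onto an interval of thresholds with rational endpoints. Let the $a_i$ list all these endpoints and the points of $\frac12Z\cap[0,1]$.

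We verify the hypothesis of Lemma 4.4 for $(a_{i-1},a_i)$. Let $(x,s)$ and $(y,t)$ satisfy its premise. By the choice of the $a_i$, the part containing $(\hat x,s)$ also contains a pair $(x',t)$. This pair is generic, and $\hat x\to_{s,t}x'\to_{t,s}\hat x$. Therefore $\Phi(x')>t$ and
$$\operatorname{tp}^t(x')=\operatorname{tp}^s(x)\subseteq\operatorname{tp}^t(y).$$
Lemma 6.1 gives $\Phi(y)>t$.

*If.* Let $x,y$ be states of finite models with $\Phi(x)<\Phi(y)$, and let $\varepsilon>d(x,y)$. Unravel both states to height $k$, and take $\tilde x,\tilde y$ as in Lemma 6.2. By continuity, we can subdivide the segment from $\tilde x$ to $\tilde y$ at points where $\Phi$ takes the successive values $a_i$ between $\Phi(x)$ and $\Phi(y)$. On each subsegment, the increment of $\Phi$ equals the increment of one band. By Lemma 4.2, it is at most the length of the subsegment. Summing gives $\Phi(y)-\Phi(x)\le\varepsilon$. ∎

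The sequents of [8] are finite conjunctions of constraints $\phi\in I$, where $I$ is an interval with rational endpoints. At this level, the non-expansive base is expressively complete.

**Corollary 6.4.** *For a non-expansive Łukasiewicz formula $\Phi$ over $\mathbf G$, every such constraint $\Phi\in I$ is equivalent to a conjunction of at most two constraints on shift formulas.*

*Proof.* In $\Phi>a$, we can replace $\Phi$ by the band with $a_{i-1}\le a<a_i$. In $\Phi\ge a$, we use the band with $a_{i-1}<a\le a_i$. The remaining lower bounds are trivial, and upper bounds are negations of lower bounds. ∎

## 7 Bands Cannot Always Be Reassembled

We continue with $\heartsuit=\mathbf G$. Let $m\ge1$ and $K=2^m$, and take atoms $u,v,p_1,\dots,p_m,q_1,\dots,q_m$. For $e\in\{\pm1\}^m$, let $p^e$ be the conjunction of the $p_i$ with $e_i=1$ and the $\neg p_i$ with $e_i=-1$. Define $q^e$ likewise. Put
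$$\alpha_e=v\lor(u\land p^e),\qquad\beta_e=v\lor(u\land q^e),\qquad\Psi=\bigwedge_e\mathbf G\alpha_e,\qquad\Theta=\bigvee_e\mathbf G\beta_e,$$
$$\Phi_m=(\Psi\ominus\tfrac12)\oplus(\Theta\land\tfrac12).$$
Thus $\Phi_m$ places the upper half of $\Psi$ on top of the lower half of $\Theta$. It has depth one, and its outermost connective is the only one that lies outside the non-expansive base.

**Lemma 7.1.** *At every state, $\Psi>\frac12$ implies $\Theta\ge\frac12$. The formula $\Phi_m$ is non-expansive.*

*Proof.* At every state, at most one $p^e$ exceeds $\frac12$, and at least one $q^e$ is at least $\frac12$. Hence
$$\#\{e\mid\alpha_e>\tfrac12\}\le\#\{e\mid\beta_e\ge\tfrac12\}.$$
Indeed, both sides equal $K$ if $v>\frac12$. Otherwise, the left side is $0$ unless $u>\frac12$, in which case the left side is at most $1$ and the right side at least $1$.

If $\Psi>\frac12$, then each event $\alpha_e>\frac12$ has probability above $\frac12$ under the successor distribution. Taking expectations in the inequality, we see that so does some event $\beta_e\ge\frac12$. Thus $\Theta\ge\frac12$.

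It follows that $\Phi_m|_0^{1/2}$ is equivalent to $\Theta\land\frac12$, and $\Phi_m|_{1/2}^1$ to $\Psi\lor\frac12$. Now apply Theorem 6.3. ∎

We show that $\Phi_m$ is inexpressible even in a large extension of the shift formulas. For $n\ge1$, let $\mathcal L_n$ be generated from atoms by the following operations:

- all functions $[0,1]^j\to[0,1]$, of all finite arities $j$, that are non-expansive for the supremum metric;
- all *operators* $O(r_1,\dots,r_n)$, where $O$ is a non-expansive Łukasiewicz formula of any depth in $n$ atoms $r_1,\dots,r_n$.

An operator is applied by interpreting its atoms as the extensions of its arguments. Already $\mathcal L_1$ contains the logic of *generally* over every propositional base that consists of non-expansive functions.

**Theorem 7.2.** *If $2^m>3^n$, then no formula of $\mathcal L_n$ agrees with $\Phi_m$ on all finite models.*

*Proof.* Let $\xi\in\mathcal L_n$. We construct states $x,y$ at which $\Phi_m$ differs by $2\delta$, while $\xi$ differs by at most $\delta$. We use the following stability property.

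> (S) If two finite models have the same transitions, and their valuations differ by at most $\delta$ everywhere, then so do the values of every formula of $\mathcal L_n$.

For shift formulas, (S) is an immediate induction. It therefore holds for operators, by Definition 2.1, and then for $\mathcal L_n$ by a further induction.

*Parameters.* Choose a grid $Z=\frac1N\mathbb Z$, with $N$ even, that contains the constants of all operators in $\xi$. For a subformula $\zeta$ of $\xi$, let $\zeta^\circ$ be the constant value that $\zeta$ takes when all atoms are $\frac12$ everywhere. Choose $\gamma\in(0,\frac1{2K})$ such that
$$\zeta^\circ+j\gamma\notin Z\quad\text{for all subformulas $\zeta$ and all integers $j$ with }0<|j|\le K.$$
Then choose $\delta>0$ such that $(K+1)\delta$ is smaller than $\gamma$, smaller than $1/N$, and smaller than the distance of each of these numbers $\zeta^\circ+j\gamma$ from $Z$.

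*The model.* The roots $x,y$ give all atoms the value $\frac12$. Their successors are the following states, each with a loop of weight $1$. Any further atoms have value $\frac12$ everywhere.

| state | $u$ | $v$ | $p_i$ | $q_i$ | weight from $x$ | weight from $y$ |
|---|---|---|---|---|---|---|
| $\top$ | $\frac12+\delta$ | $\frac12+\delta$ | $\frac12$ | $\frac12$ | $\frac12-\gamma+\delta$ | $\frac12-\gamma-\delta$ |
| $x_e$ | $\frac12+\delta$ | $\frac12-\delta$ | $\frac12+e_i\delta$ | $\frac12$ | $\gamma$ | none |
| $y_e$ | $\frac12+\delta$ | $\frac12-\delta$ | $\frac12$ | $\frac12+e_i\delta$ | none | $\gamma$ |
| $\bot$ | $\frac12-\delta$ | $\frac12-\delta$ | $\frac12$ | $\frac12$ | $\frac12-(K-1)\gamma-\delta$ | $\frac12-(K-1)\gamma+\delta$ |

We call the $x_e$ and $y_e$ *middle* children.

Among the children of $x$, the formula $\alpha_e$ has value $\frac12+\delta$ on $\{\top,x_e\}$ and $\frac12-\delta$ elsewhere. This set has weight $\frac12+\delta$, so $\Psi(x)=\frac12+\delta$. Among the children of $y$, the formula $\beta_e$ has value $\frac12+\delta$ on $\{\top,y_e\}$ and $\frac12-\delta$ elsewhere. This set has weight $\frac12-\delta$, so $\Theta(y)=\frac12-\delta$. By Lemma 7.1,
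$$\Phi_m(x)=\tfrac12+\delta,\qquad\Phi_m(y)=\tfrac12-\delta.$$
By (S), for all subformulas $\zeta$, all states $z$ of the model, and all $e,f$, we have
$$|\zeta(z)-\zeta^\circ|\le\delta,\qquad|\zeta(x_e)-\zeta(y_f)|\le\delta.\tag{4}$$

We now show $|\zeta(x)-\zeta(y)|\le\delta$ by induction on subformulas $\zeta$ of $\xi$. The cases of atoms and connectives are immediate. So let $\zeta=O(\zeta_1,\dots,\zeta_n)$. Let $x^*,y^*$ be the trees of height $1$ obtained from $x,y$ by interpreting each $r_i$ as $\zeta_i$. Then $\zeta(x)=O(x^*)$ and $\zeta(y)=O(y^*)$.

Call a reweighting of $x^*$ or $y^*$ *balanced* if $\top$ has weight $\frac12-\gamma$ and $\bot$ has weight $\frac12-(K-1)\gamma$.

*Claim. If $|s-\zeta^\circ|\le\delta$, then $x^*$ has a balanced reweighting $\tilde x$ such that $O(\tilde x)>s$ iff $O(x^*)>s$. The same holds for $y^*$.*

By (4), the values of $r_i$ lie in an interval of length $2\delta<1/N$. Along this interval, the set of true inequalities $c+r_i>s$, for $c\in Z$, changes at most once. The same holds for the inequalities $c-r_i>s$. So the middle children exhibit at most $3^n<K$ truth patterns of such inequalities, and two distinct children $x_e,x_f$ share a pattern.

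Give $x_f$ the valuation of $x_e$. By Lemma 4.2, this does not affect whether $O>s$. Then merge the two children into one of weight $2\gamma$.

Next, subtract $\delta$ from the weight of $\top$, and add $\delta$ to that of $\bot$. Add $\delta$ to each of the $K-2$ unmerged middle children, and subtract $(K-2)\delta$ from the merged child. The result $\tilde x$ is a balanced reweighting, in which $x_f$ has weight $0$. By Lemma 4.2, applied to the merged shape, it remains to check that no inequality $c+w(A)>s$ has changed its truth value.

For a set $A$ of children, let $j$ be the number of its middle children, counting the merged child twice, reduced by $1$ if $\top\in A$ and by $K-1$ if $\bot\in A$. Then $|j|\le K$. Put $h=\frac12|A\cap\{\top,\bot\}|\in Z$. Both before and after the reweighting, $w(A)$ is within $K\delta$ of $h+j\gamma$. There are two cases.

- If $j\ne0$, then $c+w(A)-s$ is, before and after, within $(K+1)\delta$ of $c+h+j\gamma-\zeta^\circ$. By the choice of $\delta$, its sign does not change.
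- If $j=0$, then $A$ is empty, or consists of $\top$ and one unmerged middle child, or is the complement of one of these sets. In each case, $w(A)$ does not change.

This proves the claim for $x^*$. For $y^*$, reverse the signs of the weight changes.

Now let $\tilde x,\tilde y$ be any balanced reweightings of $x^*,y^*$. Their middle weights $w_e$ and $w'_f$ both sum to $K\gamma$. In both trees, split the middle children into copies indexed by pairs $(e,f)$, of weight $w_ew'_f/(K\gamma)$. The child $(e,f)$ is a copy of $x_e$ in the first tree and of $y_f$ in the second. The two trees then have the same transitions. Their valuations differ by at most $\delta$: at the children by (4), and at the root by induction. So (S) gives
$$|O(\tilde x)-O(\tilde y)|\le\delta.\tag{5}$$

Suppose that $\zeta(x)>\zeta(y)+\delta$. Put $t=\zeta(y)$ and $s=t+\delta$. Both lie between $\zeta(y)$ and $\zeta(x)$, and hence within $\delta$ of $\zeta^\circ$. The claim yields balanced reweightings with $O(\tilde x)>s$ and $O(\tilde y)\le t$, contradicting (5). The case $\zeta(y)>\zeta(x)+\delta$ is symmetric. This completes the induction. ∎

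**Corollary 7.3.** *The non-expansive formula $\Phi_2$ is not expressible in the logic of generally over any base of non-expansive connectives. Moreover, the non-expansive Łukasiewicz formulas over $\mathbf G$ are not generated, under substitution and equivalence, by those with any fixed number of atoms.*

## 8 Succinctness

Even where the two bases express the same non-expansive properties, they differ in economy. Unrestricted subtraction can simulate Boolean negation, whereas shift formulas behave locally like monotone formulas. We measure size as the number of nodes in the syntax tree.

**Proposition 8.1.** *There are modality-free non-expansive Łukasiewicz formulas of size $2^{O(\log^2n)}$ whose smallest equivalent shift formulas have size $2^{\Omega(n)}$, for each of the three modalities.*

*Proof (sketch).* Take the maximum, over all perfect matchings in $K_{n,n}$, of the least value of an edge in the matching. A Łukasiewicz formula can evaluate a Boolean formula for perfect matching on each level set of the input. A shift formula yields a monotone Boolean formula for perfect matching, to which the lower bound of Raz and Wigderson [15] applies. ∎

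## 9 Conclusions and Future Work

For fuzzy $\mathcal{ALC}$ with one role and for *probably*, the non-expansive base expresses exactly the non-expansive Łukasiewicz formulas. For *generally*, it expresses them band by band, and hence expresses all threshold statements about them. However, neither non-expansive connectives nor non-expansive Łukasiewicz-definable operators of bounded arity suffice to express the formulas themselves.

Our constructions for $\Diamond$ and $\mathbf G$ enumerate types and so give only non-elementary size bounds, far above the lower bound of Proposition 8.1. We leave the optimal bounds open. We also do not know whether one can decide if a Łukasiewicz formula over $\mathbf G$ is equivalent to a single shift formula. A further goal is a one-step condition on functors and predicate liftings that separates the positive from the negative cases in coalgebraic generality.

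## A Appendix: Remaining Proofs

**Proof of Lemma 2.3.** We show by induction on $k$ that the values of finitely many formulas of depth at most $k$, at any given state, can be approximated arbitrarily well by a tree of height $k$. We keep the valuation of the state, which settles $k=0$.

For $k>0$, since the connectives are continuous, it suffices to approximate finitely many formulas $\heartsuit\phi$. Let $\eta>0$. For $\Diamond$, retain for each such formula one successor that attains the supremum up to $\eta$. For $\mathbf E$ and $\mathbf G$, retain finitely many successors of total mass at least $1-\eta$, and move the remaining mass to one of them. Then replace the retained successors by trees that approximate the arguments $\phi$ up to $\eta$. Each of the two steps changes $\heartsuit\phi$ by at most $\eta$. ∎

**Proof of Lemma 4.3.** Push negations and shifts inwards through the lattice operations, until they reach constants, atoms or modalities. A composite of negations and $Z$-shifts maps grid points to grid points, and is affine between consecutive grid points. So there are only finitely many such functions on $[0,1]$. By induction on $k$, the set $F_k$ is thus a finitely generated distributive lattice, and hence finite. ∎

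**Proof of Lemma 5.1.** For $r,r'\in[0,1]$, write $r\lhd r'$ if, for all $c\in Z$,
$$c+r>s\implies c+r'>t\qquad\text{and}\qquad c-r>s\implies c-r'>t.$$
Since $t\le s$, the relation $\lhd$ is reflexive. Moreover, $\to_{s,t}$ holds between two trees of the same shape iff $\lhd$ holds between all corresponding coordinates.

We use induction on the height $k$. The formulas $\langle c\pm p\rangle$ show that the root valuations are related by $\lhd$, which settles $k=0$. For $k>0$, let $x$ and $y$ have children $(w_i,x_i)$ and $(w'_j,y_j)$. We construct one pair of weighted trees for each $i$ and one for each $j$.

*Given $i$,* let $c\in Z$ be least with $c+w_i>s$. If $c>t$, then $w_i\lhd0$, and we pair $(w_i,x_i)$ with $(0,x_i)$.

Otherwise, $0\le t-c\le s-c<w_i$. Put $\chi=\bigwedge\operatorname{tp}^s(x_i)$. The formula $\langle c+\Diamond\langle\chi-c\rangle\rangle$ exceeds $s$ at $x$, so it exceeds $t$ at $y$. Hence there is $j$ with $c+w'_j>t$ and $\chi(y_j)>t$. Then $\operatorname{tp}^s(x_i)\subseteq\operatorname{tp}^t(y_j)$. By minimality of $c$, we have $w_i\lhd\min(w_i,w'_j)$. We pair $(w_i,x_i)$ with $(\min(w_i,w'_j),y_j)$.

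*Given $j$,* let $c\in Z$ be greatest with $c-w'_j\le t$. If $c\le s$, then $0\lhd w'_j$, and we pair $(0,y_j)$ with $(w'_j,y_j)$.

Otherwise, $0<c-s\le c-t\le w'_j$. Put $\chi=\bigvee(F_{k-1}\setminus\operatorname{tp}^t(y_j))$. The formula $\langle c-\Diamond\langle c-\chi\rangle\rangle$ is at most $t$ at $y$, so it is at most $s$ at $x$. Hence there is $i$ with $w_i\ge c-s$ and $\chi(x_i)\le s$. Again $\operatorname{tp}^s(x_i)\subseteq\operatorname{tp}^t(y_j)$. Since $\min(w_i,w'_j)\ge c-s$, maximality of $c$ gives $\min(w_i,w'_j)\lhd w'_j$. We pair $(\min(w_i,w'_j),x_i)$ with $(w'_j,y_j)$.

In each pair, the two trees are either identical or satisfy the inductive hypothesis. After replacing them by $\simeq$-equivalent trees, we may therefore assume that they are related by $\to_{s,t}$. Let $\tilde x$ have the root valuation of $x$, and the first components of the pairs as children. Define $\tilde y$ from $y$ and the second components. Then $\tilde x\to_{s,t}\tilde y$.

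Up to $\simeq$, every child of $x$ occurs in $\tilde x$ with its original weight. Every other child of $\tilde x$ has weight $0$, or is a copy of a child of $x$ with no greater weight. By (1), $\tilde x\simeq x$. In the same way, $\tilde y\simeq y$. ∎

**Proof of Lemma 6.2.** We use induction on $k$. The root valuations differ by less than $\varepsilon$, which settles $k=0$. For $k>0$, let the children be $(w_i,x_i)$ and $(w'_j,y_j)$, and put
$$R=\{(i,j)\mid d_{k-1}(x_i,y_j)<\varepsilon\}.$$
We claim that $w(A)\le w'(R[A])+\varepsilon$ for every set $A$ of children of $x$.

Otherwise, choose $s$ and $\varepsilon'$ with $w'(R[A])+\varepsilon<s<w(A)$ and $d_k(x,y)<\varepsilon'<\varepsilon$. For $i\in A$ and $j\notin R[A]$, some shift formula of depth less than $k$ separates $x_i$ and $y_j$ by more than $\varepsilon'$. Negating it if necessary, and shifting by a rational, we obtain $\psi_{ij}$ with $\psi_{ij}(x_i)\ge s$ and $\psi_{ij}(y_j)\le s-\varepsilon'$. For $\chi=\bigvee_{i\in A}\bigwedge_{j\notin R[A]}\psi_{ij}$, we then have $\mathbf G\chi(x)\ge s$ and $\mathbf G\chi(y)\le s-\varepsilon'$. This contradicts the choice of $\varepsilon'$.

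By the claim and the max-flow min-cut theorem, there are numbers $m_{ij}\ge0$, for $(i,j)\in R$, with row sums at most $w_i$, column sums at most $w'_j$, and total at least $1-\varepsilon$. Let $\tilde x,\tilde y$ have the original root valuations and the following children:

- for $(i,j)\in R$, the two trees that the inductive hypothesis provides for $x_i,y_j$, with weight $m_{ij}$ on both sides;
- for each $i$, a copy of $x_i$, with weight $w_i-\sum_jm_{ij}$ in $\tilde x$ and weight $0$ in $\tilde y$;
- for each $j$, a copy of $y_j$, with weight $0$ in $\tilde x$ and weight $w'_j-\sum_im_{ij}$ in $\tilde y$.

Then $\tilde x\simeq x$ and $\tilde y\simeq y$. The unmatched mass on either side is at most $\varepsilon$, so $\|\tilde x-\tilde y\|\le\varepsilon$. ∎

**Proof of Proposition 8.1.** Let $f$ be the Boolean function on the $M=n^2$ edges of $K_{n,n}$ that tests for a perfect matching. It has Boolean circuits of depth $O(\log^2n)$, obtained from the randomized parallel algorithm of [2] by amplification and fixing the random bits. So it has Boolean formulas of size $2^{O(\log^2n)}$. Its monotone formulas have size $2^{\Omega(n)}$ [15].

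Let $\hat f(p_1,\dots,p_M)$ be the maximum, over perfect matchings, of the least value of an edge in the matching. This function is non-expansive and expressible by a shift formula. For $t\in(0,1)$, we have $\hat f>t$ iff $f(\{i\mid p_i>t\})=1$.

*Upper bound.* Let $p_{(1)}\ge\dots\ge p_{(M)}$ be the sorted values, and put $p_{(M+1)}=0$. Sorting networks of depth $O(\log^2M)$ [1] express each $p_{(k)}$ by a lattice formula of size $2^{O(\log^2n)}$. Put
$$g_k=p_{(k)}\ominus p_{(k+1)},\qquad b_{ik}=g_k\land(p_i\ominus p_{(k+1)}).$$
Then $b_{ik}=g_k$ if $p_i\ge p_{(k)}$, and $b_{ik}=0$ otherwise. In a Boolean formula for $f$, substitute $b_{ik}$ for the $i$-th variable, and read negation as $g_k\ominus(-)$. The result has value $g_k\cdot f(\{i\mid p_i\ge p_{(k)}\})$. The $\oplus$-sum of these $M$ formulas is the Lovász extension [11]
$$\int_0^1f(\{i\mid p_i>t\})\,dt=\hat f,$$
and it has size $2^{O(\log^2n)}$.

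*Lower bound.* Let $\psi$ be a shift formula equivalent to $\hat f$. By evaluating in one-state models with a loop of weight $1$, we may delete its modalities. Push negations and shifts to the leaves, which does not increase the number of occurrences of atoms. Each leaf is then a constant or has the form $h(p_i)$, where $h$ is continuous and either non-decreasing or non-increasing.

A non-increasing function has at most one fixed point. Choose $t\in(0,1)$ that is not a fixed point of any non-increasing $h$ at a leaf. Restrict the atoms to $\{t-\eta,t+\eta\}$, for small $\eta>0$. At each leaf, the test $h(p_i)>t$ is now either constant or equivalent to $p_i>t$. So the test $\psi>t$ is a monotone Boolean formula for $f$, with no more variable occurrences than $\psi$. Hence $\psi$ has size $2^{\Omega(n)}$. ∎
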